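# Optimal Accurate Coresets for Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For even $p$, an accurate coreset for $\ell_p$-regularized $\ell_p$ regression is a weighted subset of the data which, with an adjusted regularizer, reproduces the loss at every query. Carathéodory's theorem gives $O(d^p)$ points in dimension $d$. Ranjan and Shit state that the statistical dimension of the kernelized data suffices. We show that this statement is false, and we determine the correct size up to constant factors. For every even $p$, we keep the regularizer within a factor $1\pm\varepsilon$ of the original using $O_p(d^{p-1}+\kappa)$ points, where $\kappa$ is an unsquared analogue of the statistical dimension. This is optimal for every decay profile of the kernelized data, and it improves on Carathéodory's bound by a factor of up to order $d$. For ridge regression with Gram eigenvalues $s_1\ge\dots\ge s_d>0$, the worst-case size is $\Theta(d+\#\{(j,k):s_js_k>j\lambda^2\})$ for every spectrum and every $\lambda$. A deterministic algorithm attains it in time $O(nd^2+d^8\log n)$.

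**Keywords:** Accurate Coreset · Regularized Regression · Sparsification · Lower Bounds

## 1 Introduction

Most coresets trade some accuracy for a smaller training set. An accurate coreset leaves the objective function unchanged, and therefore also the trained model. Regularization is known to shrink approximate coresets. This paper determines how much it can shrink accurate ones.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, let $y\in\mathbb R^n$ be the labels, let $\lambda>0$, and let $p\ge2$ be even. We seek sparse weights $c\in\mathbb R^n_{\ge0}$ and a regularizer $R_c$ such that, for every $w\in\mathbb R^d$,
$$\|Xw-y\|_p^p+\lambda\|w\|_p^p=\sum_i c_i(x_i^Tw-y_i)^p+\lambda R_c(w).\tag{1}$$
As in Ranjan and Shit [1], the *size* is the number of nonzero $c_i$. The coefficients of $R_c$ are not counted, and Definition 2 specifies the regularizers allowed.

Let $\tilde X$ be the kernelized matrix with rows $(x_i,y_i)^{\otimes p}$ and singular values $\sigma_j$. Carathéodory's theorem gives size $\binom{d+p}{p}+1$. Theorems 3 and 5 of [1] state the smaller bound $O(\mathrm{sd}_\lambda)$, where $\mathrm{sd}_\lambda=\sum_j\sigma_j^2/(\sigma_j^2+\lambda^2)$. Up to a factor 2, this quantity is the minimum over subspaces $V$ of $\dim V+\lambda^{-2}\sum_i\operatorname{dist}(\tilde x_i,V)^2$. Our bounds use unsquared distances. For a family of vectors $Z=(z_i)$, put
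$$\kappa_\eta(Z)=\min_V\Big(\dim V+\frac1\eta\sum_i\operatorname{dist}(z_i,V)\Big).$$

We prove the following.

- **The bound $O(\mathrm{sd}_\lambda)$ fails** (Proposition 5). Some datasets with $\mathrm{sd}_\lambda\le1$ need $\binom dp$ points, both under the definition of [1] and for its algorithm. The bound to improve is therefore Carathéodory's.
- **The correct bound for the regularizers used by the algorithm of [1]** is $O(1+\kappa_\lambda(\tilde X))$, and it is optimal (Theorem 6).
- **For ridge regression**, let $s_1\ge\dots\ge s_d$ be the eigenvalues of $X^TX$, and put
$$N_\mu=\#\{(j,k)\in[d]^2:\ s_js_k>j\mu^2\}.$$
We obtain size $O(d+N_{\varepsilon\lambda})$ with $R_c$ within a factor $1\pm\varepsilon$ of $\|w\|_2^2$, in the running time stated in [1] (Theorem 8). This is optimal for every spectrum (Theorem 9). For example, $s_j=j^{-2}$ and $\lambda=1/d$ give $O(d)$ points, where Carathéodory's bound and the stable-rank bound are both of order $d^2$.
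- **For every even $p$**, we obtain size $O_p(d^{p-1}+\kappa_\eta(Z))$ with $R_c$ within a factor $1\pm\varepsilon$ of $\|w\|_p^p$ (Theorem 11). Here $Z=(x_i^{\otimes p})$ and $\eta=\varepsilon\lambda d^{-(p-1)/2}$. Both terms are necessary (Theorem 12).

## 2 Preliminary

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$ and $e_j$ for the standard basis vectors. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the semidefinite order. Tensors are identified with their vectorizations. For weights $c$, we always put $\xi=c-\mathbf 1$ and $\Xi=\operatorname{diag}(\xi)$. Throughout, $0<\varepsilon\le1$ and $\mu=\varepsilon\lambda$. Constants in $O_p$ and $\Omega_p$ depend only on $p$, and all others are absolute. Algorithms use exact real arithmetic, with the SVD available at cubic cost.

### 2.2 Related Work

Three lines of work are relevant.

- *Approximate coresets.* Regularization reduces the size of sketches and coresets that preserve the loss up to a relative error [3, 4, 5]. These do not give identity (1).
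- *Sparsifiers.* Batson, Spielman and Srivastava [6] introduced the barrier method. Cohen, Nelson and Woodruff [7] used a weighted barrier to obtain stable-rank bounds: $O(s_1\sum_js_j/\mu^2)$ rows approximate $X^TX$ to additive error $\mu\le s_1$. Reis and Rothvoss [8] sparsify by repeated partial coloring. Lau, Wang and Zhou [9] do so deterministically under linear constraints, and their Theorem 1.2 can be used to obtain (1) for $p=2$ with $O(d+ds_1^2/\mu^2)$ points. Exact linear constraints are also treated by Friedland [10] and in [11, Appendix G]. The latter deletes one term at a time while raising a barrier. Our Lemma 7 uses the same scheme, with weights that handle many accuracies at once.
- *Accurate coresets.* Maalouf, Jubran and Feldman [2] compute $O(d^2)$ points for least squares and ridge regression. The extension to even $p$ and the idea of adjusting the regularizer are taken from [1].

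## 3 Accurate Coreset

The baseline is Carathéodory's theorem in the following algorithmic form.

**Theorem 1** ([2]). *Given $z_1,\dots,z_n\in\mathbb R^D$, one can compute $c\ge0$ of size at most $D+1$ with $\sum_i\xi_iz_i=0$ in time $O(nD+D^4\log n)$.*

To use fewer points, we preserve only part of the sum exactly. We keep the remaining error small enough for the regularizer to absorb it.

### 3.1 A Framework for Absorbing the Error

The input consists of vectors $Z=(z_1,\dots,z_n)$, a tolerance $\eta>0$, and $r$ linear equations $A\xi=0$.

> **Algorithm 1: Reduction with exact equations**
>
> 1. Minimize $\operatorname{tr}Q+\eta^{-1}\sum_i\|(I-Q)z_i\|$ over $0\preceq Q\preceq I$, to additive error 1. Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1/2$.
> 2. Let $P_V$ be the orthogonal projector onto $V$. Put $\bar z_i=z_i-P_Vz_i$ and $T=\eta+\sum_i\|\bar z_i\|$. Add the equations $\sum_i\xi_iP_Vz_i=0$ and $\sum_i\xi_i\|\bar z_i\|=0$.
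> 3. Put $c=\mathbf 1$ and $m_*=32(r+\dim V+1)+5000\,T/\eta$.
> 4. While the size $m$ of $c$ exceeds $m_*$:
>    - Let $J$ consist of the $k=\lceil m/2\rceil$ indices of the support with smallest $c_i\|\bar z_i\|$. Let $M$ have columns $c_i\bar z_i$ for $i\in J$.
>    - Let $U\subseteq\mathbb R^J$ be the space of $v$ such that $(c_iv_i)_{i\in J}$ satisfies all the equations, and $v$ is orthogonal to the right singular vectors of $M$ with singular value above $8T/m$. Put $K=U\cap[-1,1]^J$.
>    - Choose $v\in K$ with at least $k/4$ coordinates equal to $-1$, by rule (a) or (b). Replace $c_i$ by $c_i(1+v_i)$ for $i\in J$.
>
> *Rule (a):* take a vertex of $\{v\in K:\|Mv\|_\infty\le32T/m\}$, or its negative.
>
> *Rule (b):* take the point of $K$ nearest to $8g$ for a standard Gaussian $g\in\mathbb R^J$, and redraw until it qualifies.

**Algorithm Description.** Step 1 finds the directions worth preserving exactly, by a variant of the relaxation of Lerman, McCoy, Tropp and Zhang [12]. Each round then removes a constant fraction of the points, as in [8]. Rule (b) is Rothvoss's Gaussian projection [13]. The proof below shows that there are $O(\log n)$ rounds. Each needs an SVD and either one linear program or an expected $O(1)$ convex quadratic programs.

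**Lemma 2.** *Algorithm 1 returns $c\ge0$ of size $O(1+r+\kappa_\eta(Z))$ with $A\xi=0$. Moreover:*

*(a) With rule (a), $\|\sum_i\xi_iz_i\|_\infty\le\eta$.*

*(b) Fix $h\ge1$ and a set $\Theta$ of at most $e^h$ unit vectors. With rule (b), with probability at least $1-e^{-h}$, we have $|\langle\theta,\sum_i\xi_iz_i\rangle|\le\eta\sqrt h$ for all $\theta\in\Theta$.*

*Proof.* Every orthogonal projector is feasible in step 1, so the optimum is at most $\kappa_\eta(Z)$. Also $\dim V\le2\operatorname{tr}Q$ and $\|\bar z_i\|\le2\|(I-Q)z_i\|$. Hence $m_*=O(1+r+\kappa_\eta(Z))$.

Every update preserves nonnegativity and the equations. In particular $\sum_ic_i\|\bar z_i\|\le T$, and an update changes $\sum_i\xi_iz_i$ by exactly $Mv$. Each column of $M$ has norm at most $2T/m$, so at most $k/16$ singular values exceed $8T/m$. There are at most $m/32\le k/16$ equations. Therefore
$$\dim U\ge 7k/8,\qquad \|Mv\|\le(8T/m)\|v\|\quad(v\in U).\tag{2}$$
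Each round removes at least $m/8$ points. Listed from the last round backwards, the values of $m$ are thus at least $m_*(8/7)^j$ for $j=0,1,\dots$

(a) At a vertex, at least $7k/8$ inequalities are tight. By (2), $\|Mv\|^2\le64kT^2/m^2$, so at most $k/16$ of them come from $Mv$. At least $13k/16$ coordinates of $v$ are therefore $\pm1$, and one of $\pm v$ qualifies. The total error is at most $\sum_{\rm rounds}32T/m\le256T/m_*\le\eta$.

(b) Let $f(g)$ be the projection of $8g$ onto $K$. This map is odd, $8$-Lipschitz and piecewise affine. Near almost every $g$, it agrees with the projection of $8g$ onto the affine hull of the smallest face of $K$ containing $f(g)$. If $f(g)$ has $b$ coordinates equal to $\pm1$, that face has dimension at least $7k/8-b$. Gaussian integration by parts gives
$$8(7k/8-\mathbb Eb)\le\mathbb E\operatorname{div}f=\mathbb E\langle g,f(g)\rangle\le\mathbb E\|g\|_1\le k.$$
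So $\mathbb Eb\ge3k/4$. By symmetry, the expected number of coordinates equal to $-1$ is at least $3k/8$. This number never exceeds $k$, so a draw qualifies with probability at least $1/6$.

For a unit vector $\theta$, the function $\langle\theta,Mf(g)\rangle$ is odd and, by (2), $(64T/m)$-Lipschitz. By Gaussian concentration, its absolute value exceeds $64tT/m$ with probability at most $2e^{-t^2/2}$. For the accepted draw, this probability is at most $12e^{-t^2/2}$.

Take $t^2=20hm/m_*$. Given the past, a round violates this bound for some $\theta\in\Theta$ with probability at most $12e^{h-10hm/m_*}$. On every run, these conditional probabilities sum to at most
$$12e^{-9h}\sum_{j\ge0}e^{-10hj/7}\le e^{-h}.$$
If no round violates the bound, the total error in each direction $\theta\in\Theta$ is at most
$$64\sqrt{20h}\,\frac T{m_*}\sum_{j\ge0}(7/8)^{j/2}\le\eta\sqrt h.\qquad\square$$

Our lower bounds allow the decay of the data to be prescribed arbitrarily.

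**Definition 1** (Profile). A *profile* is a sequence $\pi=(\pi_k)_{k\ge0}$ of positive numbers. A family $Z$ *obeys* $\pi$ if, for each $k$, some subspace $V$ of dimension at most $k$ has $\sum_i\operatorname{dist}(z_i,V)\le\pi_k$. Put $\kappa_\eta(\pi)=\min_k(k+\pi_k/\eta)$.

A family obeying $\pi$ has $\kappa_\eta(Z)\le\min\{\kappa_\eta(\pi),\operatorname{rank}Z\}$.

**Lemma 3.** *Let $B\ge1$. Any family of $m\le\kappa_\eta(\pi)/B$ vectors of norm at most $B\eta$ obeys $\pi$.*

*Proof.* For $k\ge m$, take the span of the family. For $k<m$, the span of any $k$ members leaves total distance at most $(m-k)B\eta\le(\kappa_\eta(\pi)-k)\eta\le\pi_k$. $\square$

### 3.2 Regularized Regression

Identity (1) forces
$$\lambda R_c(w)=\lambda\|w\|_p^p-\sum_i\xi_i(x_i^Tw-y_i)^p.\tag{3}$$
Some restriction on $R_c$ is needed, since otherwise $c=0$ would do. Let $\mathcal E=\sum_i\xi_i(x_i,y_i)^{\otimes p}$.

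**Definition 2.** Weights $c\ge0$ form:

- a *matrix coreset* if $R_c(w)=\|I_cw\|_p^p$ for some square matrix $I_c$;
- an *entrywise coreset* if $\|\mathcal E\|_\infty\le\lambda$ and $\sum_i\xi_iy_i^p=0$;
- an *$\varepsilon$-regular coreset* if $R_c$ is homogeneous of degree $p$ and $(1-\varepsilon)\|w\|_p^p\le R_c(w)\le(1+\varepsilon)\|w\|_p^p$ for all $w$;
- a *weakly $\varepsilon$-regular coreset* if $R_c$ is homogeneous of degree $p$ and satisfies the first of these two inequalities.

In all four cases the total loss is preserved exactly.

Matrix coresets are the definition given in [1]. They are weakly 1-regular. For $p=2$, every $\varepsilon$-regular coreset is a matrix coreset, with $I_c=(I-X^T\Xi X/\lambda)^{1/2}$.

Entrywise coresets describe the algorithm of [1]. That algorithm appends to $\tilde X$ a row $\pm\lambda e_j$ for every tensor entry $j$ other than the pure label entry. It then preserves the sum of all rows with nonnegative weights. The row $\pm\lambda e_j$ must receive weight $1\mp\mathcal E_j/\lambda$, so every entrywise coreset extends to such a weighting. Conversely, both signs occur among the orderings of $p$ distinct indices. Since $\mathcal E$ is symmetric, every such weighting satisfies
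$$|\mathcal E_{j_1,\dots,j_p}|\le\lambda\quad\text{for distinct }j_1,\dots,j_p.\tag{4}$$

By (3), $R_c$ is homogeneous of degree $p$ exactly when
$$\sum_i\xi_i\,y_i^t\,x_i^{\otimes(p-t)}=0\qquad(1\le t\le p).\tag{5}$$
These are $r_p=\binom{d+p-1}{p-1}$ linear equations. When all labels equal 1, they say that $\sum_i\xi_iP(x_i)=0$ for every polynomial $P$ of degree less than $p$.

**Lemma 4.** *Let $b_1,b_2,\dots$ be orthonormal. Suppose the data are $x_S=\beta\sum_{j\in S}b_j$ for distinct $p$-element sets $S$, with $\beta>0$ and all labels equal to 1. If (5) holds, then*
$$\lambda R_c(w)=\lambda\|w\|_p^p-p!\,\beta^p\sum_S\xi_S\prod_{j\in S}b_j^Tw.$$

*Proof.* By (5), the sum in (3) equals $\sum_S\xi_S(x_S^Tw)^p$. Expand it in the coordinates $b_j^Tx_S\in\{0,\beta\}$. A monomial with a repeated coordinate agrees on the data with a polynomial of lower degree, so it contributes zero. The square-free monomials give the stated sum. $\square$

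**Proposition 5.** *Let $d\ge p$ and $\lambda>0$.*

*(i) Some dataset has $\mathrm{sd}_\lambda\le1$, while every matrix coreset and every weighting satisfying (4) has size at least $\binom dp$.*

*(ii) For $p\ge4$, there are datasets with arbitrarily small features on which every coreset with $R_c$ convex and homogeneous of degree $p$ has size at least $\binom dp$.*

*Proof.* Use the data of Lemma 4 with the standard basis and all $p$-subsets of $[d]$. Suppose $R_c$ is convex and homogeneous of degree $p$, as it is for a matrix coreset. Fix $S$ and distinct $k,l\in S$. At the indicator vector of $S\setminus\{k,l\}$,
$$\partial_k\partial_lR_c=-p!\,\beta^p\xi_S/\lambda,\qquad \partial_k^2R_c=\partial_l^2R_c=\begin{cases}2,&p=2,\\0,&p\ge4.\end{cases}$$
For $p\ge4$, convexity gives $\xi_S=0$ for every $\beta>0$. This proves (ii).

Now take $\beta^p=2\lambda$. For $p=2$, convexity gives $|\xi_S|\le1/2$. For every $p$, condition (4) gives the same bound, because the entry of $\mathcal E$ indexed by $S$ is $\beta^p\xi_S$. In each case all $\binom dp$ points are kept.

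Finally, replace each pair $(x,y)$ by $L$ copies of $L^{-1/p}(x,y)$. This divides $\tilde X^T\tilde X$ by $L$, so $\mathrm{sd}_\lambda\to0$ as $L\to\infty$. Averaging weights over the copies gives weights on the original data with the same $\mathcal E$ and no larger size. This proves (i). $\square$

The gap in [1] is that a sum of leverage scores is used as the rank in Carathéodory's theorem. Part (ii) shows that for $p\ge4$, any asymptotic saving based on a large $\lambda$ must allow $R_c$ to be non-convex. The total objective in (1) remains convex.

#### 3.2.1 Warm up: Entrywise Coresets

**Theorem 6.** *Algorithm 1 deterministically finds an entrywise coreset of size $O(1+\kappa_\lambda(\tilde X))$. Conversely, for every profile $\pi$, there is a dataset with $\tilde X$ obeying $\pi$ on which every weighting satisfying (4) has size at least*
$$m=\min\Big\{\tbinom dp,\ \big\lfloor\kappa_\lambda(\pi)/(2p^{p/2})\big\rfloor\Big\}.$$

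*Proof.* Apply Lemma 2(a) to the rows of $\tilde X$, with $\eta=\lambda$ and the single equation $\sum_i\xi_iy_i^p=0$.

For the converse, take $m$ distinct points $(2\lambda)^{1/p}\sum_{j\in S}e_j$ with $|S|=p$ and label 0. Their kernelizations have norm $2p^{p/2}\lambda$, so they obey $\pi$ by Lemma 3. Condition (4) gives $|\xi_S|\le1/2$ for every $S$. $\square$

An entrywise coreset can leave a regularizer that takes negative values or has lower-order terms. The remaining results exclude both.

#### 3.2.2 Ridge Regression

For $p=2$, weights are $\varepsilon$-regular exactly when
$$X^T\Xi y=0,\qquad y^T\Xi y=0,\qquad\|X^T\Xi X\|\le\mu.$$
We assume $s_d>0$, since otherwise we can work in the row space of $X$. Put $h_k=\#\{j:s_js_k>j\mu^2\}$, so that $N_\mu=\sum_kh_k$. The indices counted by $h_k$ are $1,\dots,h_k$, and $h_k$ is nonincreasing in $k$.

Different parts of the spectrum need different accuracies. The next lemma, proved in Appendix A, meets many such demands at the sum of their costs.

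**Lemma 7.** *Let $g_1,\dots,g_n\in\mathbb R^d$ satisfy $\sum_ig_ig_i^T=I$, and write $F=\sum_i\xi_ig_ig_i^T$. Let $A\in\mathbb R^{r\times n}$. Let $H_1,\dots,H_L$ be symmetric, with $H_\ell^2\preceq\gamma_\ell I$ and $\gamma_\ell\ge1$. In $O(n^4+Ln^3d)$ operations, one can deterministically find $c\ge0$ of size*
$$O\Big(r+d+\sum_\ell\gamma_\ell\operatorname{tr}H_\ell^2\Big)$$
*such that $A\xi=0$ and $\|H_\ell FH_\ell\|\le1$ for all $\ell$.*

> **Algorithm 2: Optimal coreset for ridge regression**
>
> 1. Apply Theorem 1 to the vectors $(x_i,y_i)^{\otimes2}$. Scale each surviving pair by the square root of its weight. Rotate so that $X^TX=\Sigma=\operatorname{diag}(s_j)$, and put $g_i=\Sigma^{-1/2}x_i$.
> 2. Round $5s_j/\mu$ up to an integer power $t_j$ of 4. Put $\omega_k=1+\#\{j:t_jt_k>j\}$.
> 3. For each value $\tau$ taken by the $t_j$, let $\Pi_\tau$ project onto the coordinates with $t_j=\tau$. Let $\gamma_\tau$ be the common value of $\sqrt{\omega_j}$ on those coordinates. Put
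> $$\theta_{\tau k}=\begin{cases}\sqrt{\tau t_k/\omega_k},&t_k\le\tau\text{ and }\tau t_k\le\omega_k,\\0,&\text{otherwise,}\end{cases}\qquad G_\tau=\operatorname{diag}_k\big(\sqrt{\omega_k\theta_{\tau k}}\big).$$
> Let $H_\tau$ be the entrywise maximum of $\gamma_\tau^{1/2}\Pi_\tau$ and $\gamma_\tau^{-1/2}G_\tau$.
> 4. Apply Lemma 7 to the pairs $(H_\tau,\gamma_\tau)$. Impose $X^T\Xi y=0$, $y^T\Xi y=0$, and $F_{jk}=0$ whenever $t_jt_k>\omega_k$.
> 5. Return the products of the weights from steps 1 and 4.

**Algorithm Description.** Step 1 leaves $O(d^2)$ points with the same loss and the same spectrum. Step 4 preserves exactly a staircase of entries of the Gram matrix in its eigenbasis. The matrices $H_\tau$ control the remaining entries, one scale at a time.

**Theorem 8.** *For $p=2$, Algorithm 2 deterministically computes an $\varepsilon$-regular coreset, and hence a matrix coreset, of size $O(d+N_{\varepsilon\lambda})$ in time $O(nd^2+d^8\log n)$.*

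*Proof.* *Size.* Suppose $t_jt_k>j$ and $j>h_k$. Since $t_j<20s_j/\mu$,
$$j<400s_js_k/\mu^2\le400s_{h_k+1}s_k/\mu^2\le400(h_k+1).$$
Hence $\omega_k\le400(h_k+1)$, and $\bar\omega:=\sum_k\omega_k\le400(d+N_\mu)$.

For $j\ge\omega_k$ we have $t_jt_k\le t_{\omega_k}t_k\le\omega_k$. Step 4 therefore imposes at most $d+1+\bar\omega$ equations.

For fixed $k$, the nonzero $\theta_{\tau k}$ are at most 1, and any two differ by a factor of at least 2. Thus
$$\sum_\tau\theta_{\tau k}\le2.\tag{6}$$
If $t_k\le\tau$, then $\omega_k\le\gamma_\tau^2$. So $H_\tau^2\preceq\gamma_\tau I$, as Lemma 7 requires. By (6),
$$\sum_\tau\gamma_\tau\operatorname{tr}H_\tau^2\le\sum_\tau\gamma_\tau^2\operatorname{tr}\Pi_\tau+\sum_{\tau,k}\omega_k\theta_{\tau k}\le3\bar\omega.$$
The size is therefore $O(d+N_\mu)$.

*Accuracy.* Both $\gamma_\tau^{1/2}\Pi_\tau$ and $\gamma_\tau^{-1/2}G_\tau$ equal $H_\tau$ times a diagonal contraction. Hence $\|\Pi_\tau FG_\tau\|\le1$.

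Define $E_{jk}=\sqrt{t_jt_k}\,F_{jk}$. Let $E^+$ keep the entries of $E$ with $t_k\le t_j$ and be zero elsewhere. Put $D_\tau=\operatorname{diag}_k(\sqrt{\theta_{\tau k}})$. The equations $F_{jk}=0$ give $\Pi_\tau E^+=\Pi_\tau FG_\tau D_\tau$. By (6), for every $v$,
$$\|E^+v\|^2=\sum_\tau\|\Pi_\tau FG_\tau D_\tau v\|^2\le\sum_\tau\|D_\tau v\|^2\le2\|v\|^2.$$
Since $E=E^++(E^+)^T-\sum_\tau\Pi_\tau E^+\Pi_\tau$, we get $\|E\|\le3\sqrt2<5$. Finally, $s_j\le\mu t_j/5$ gives
$$\|X^T\Xi X\|=\|\Sigma^{1/2}F\Sigma^{1/2}\|\le\mu\|E\|/5<\mu.$$

*Time.* Step 1 costs $O(nd^2+d^8\log n)$. Lemma 7 is applied to $O(d^2)$ points with $L\le d$, and costs $O(d^8)$. $\square$

**Theorem 9.** *Let $p=2$. For all $s_1\ge\dots\ge s_d>0$, $\lambda$ and $\varepsilon$, there is a dataset whose Gram matrix has exactly these eigenvalues and on which every weakly $\varepsilon$-regular coreset has size at least $(d+N_{\varepsilon\lambda})/277$. For $\varepsilon=1$, this covers all matrix coresets.*

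*Proof.* Such a coreset satisfies
$$X^T\Xi y=0,\qquad X^T\Xi X\preceq\mu I.\tag{7}$$
On the points $\sqrt{s_j}e_j$ with label 1, the first condition forces size $d$. We construct a second dataset that needs $(N_\mu-4d)/272$ points. The larger of these two numbers is at least $(d+N_\mu)/277$.

*Construction.* For $q=1,2,4,\dots$, let $C_q$ be the set of even $k$ with $4q\le h_k<8q$. Consider only those $q$ with $n_q=|C_q|>0$, for which $4q\le d$. Let $O_q$ consist of the $q$ odd integers between $2q$ and $4q$. All these sets are disjoint. Put
$$\alpha_q^2=\frac{s_{4q}}{4n_q},\qquad\beta_q^2=\frac{\min_{k\in C_q}s_k}{4q}.$$
Since $h_k\ge4q$ on $C_q$, we have $\alpha_q^2\beta_q^2>\mu^2/(4n_q)$.

Take the points $\alpha_qe_j+\beta_qe_k$ for $(j,k)\in O_q\times C_q$, with label 1. Their Gram matrix is at most $\Sigma/2$, by $(a+b)^2\le2a^2+2b^2$. Add the points $\delta e_j$ for $j\in[d]$, with label 0, where $\delta^2=\min\{\mu,s_d/2\}$. The resulting matrix $X_0$ satisfies $0\prec X_0^TX_0\preceq\Sigma$.

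The $j$th eigenvalue of $X_0^TX_0$ thus lies in $(0,s_j]$. Stretching along its eigenvectors gives a symmetric $\Gamma\succeq I$ such that $X=X_0\Gamma$ has the prescribed Gram spectrum. Condition (7) for $X$ implies (7) for $X_0$, because $\Gamma^{-2}\preceq I$.

*Counting.* Fix $q$, and index its points by $(j,k)$. The equation $X_0^T\Xi y=0$ says that all row and column sums of $(\xi_{jk})$ vanish. These points therefore contribute nothing to the diagonal of $X_0^T\Xi X_0$. The points $\delta e_j$ contribute a matrix that is at least $-\mu I$. Restricting (7) to $O_q\cup C_q$ gives
$$\begin{pmatrix}0&M\\M^T&0\end{pmatrix}\preceq2\mu I,\qquad M=\alpha_q\beta_q(\xi_{jk}).$$
So $\|M\|\le2\mu$, and each row satisfies $\sum_k\xi_{jk}^2\le16n_q$. Consequently $\sum_kc_{jk}=n_q$ and $\sum_kc_{jk}^2\le17n_q$. By Cauchy–Schwarz, each row keeps at least $n_q/17$ points.

As $h_k$ is nonincreasing and $h_1\le d$, we have $\sum_{k\text{ even}}h_k\ge(N_\mu-d)/2$. The even $k$ with $h_k\le3$ contribute at most $3d/2$. The size is therefore at least
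$$\frac1{17}\sum_qqn_q\ge\frac1{136}\sum_{k\text{ even},\ h_k\ge4}h_k\ge\frac{N_\mu-4d}{272}.\qquad\square$$

**Corollary 10.** *We have*
$$N_\mu\le\min\Big\{d^2,\ \ \frac{s_1\sum_js_j}{\mu^2},\ \ 4d\sum_j\frac{s_j}{s_j+\mu}\Big\}.$$
*If $s_j\le j^{-\alpha}$ with $\alpha>0$, then $N_\mu\le(1+\alpha)\mu^{-2/\alpha}$.*

*Proof.* The first two bounds follow from $h_k\le d$ and $h_k\le s_1s_k/\mu^2$. For the third, each counted pair contains an eigenvalue above $\mu$, and each such eigenvalue contributes at least $1/2$ to the sum. Under the power law, each $j$ is paired with at most $\mu^{-2/\alpha}j^{-1-1/\alpha}$ values of $k$. Summing over $j$ gives the last claim. $\square$

Thus for $s_j=j^{-\alpha}$ with $\alpha$ fixed, $O(d)$ points suffice whenever at most $\sqrt d$ eigenvalues exceed $\lambda$.

#### 3.2.3 $\ell_p$ Regularized $\ell_p$ Regression

Now let $p$ be any even integer, and put
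$$Z=(x_i^{\otimes p})_{i\le n},\qquad\eta=\varepsilon\lambda\,d^{-(p-1)/2}.$$

> **Algorithm 3: Optimal coreset for even $p$**
>
> Run Algorithm 1 with rule (b) on $Z$, with the equations (5) and tolerance $\eta'=\eta/\big(2\sqrt{p\ln(1+4p)}\big)$. Return $c$ and the regularizer (3).

**Theorem 11.** *Algorithm 3 returns a coreset of size $O_p(d^{p-1}+\kappa_\eta(Z))$. Its output always satisfies (1) with $R_c$ homogeneous of degree $p$. It is $\varepsilon$-regular with probability at least $1-e^{-d}$.*

*Proof.* Lemma 2 gives (5). It also gives the size bound, since $r_p=O_p(d^{p-1})$ and $\kappa_{\eta'}\le(\eta/\eta')\kappa_\eta$.

Let $\mathcal N$ be a $1/(2p)$-net of the unit sphere with at most $(1+4p)^d$ points. Apply Lemma 2(b) with
$$\Theta=\{u_1\otimes\dots\otimes u_p:u_t\in\mathcal N\},\qquad h=pd\ln(1+4p).$$
With probability at least $1-e^{-d}$, the tensor $\mathcal F=\sum_i\xi_ix_i^{\otimes p}$ satisfies $|\langle\mathcal F,\theta\rangle|\le\eta\sqrt d/2$ for all $\theta\in\Theta$.

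Let $\nu$ be the maximum of $|\mathcal F(w_1,\dots,w_p)|$ over unit vectors. Replacing the arguments by net points one at a time gives $\nu\le\eta\sqrt d/2+\nu/2$. Hence $\nu\le\eta\sqrt d$. By (3), (5) and Hölder's inequality,
$$\lambda\big|R_c(w)-\|w\|_p^p\big|=|\mathcal F(w,\dots,w)|\le\varepsilon\lambda\,d^{1-p/2}\|w\|_2^p\le\varepsilon\lambda\|w\|_p^p.\qquad\square$$

**Theorem 12.** *For every profile $\pi$, there is a dataset with $Z$ obeying $\pi$ on which every weakly $\varepsilon$-regular coreset has size*
$$\Omega_p\big(\min\{d^p,\ d^{p-1}+\kappa_\eta(\pi)\}\big).$$

*Proof.* Polynomials of degree less than $p$ form a space of dimension $r_p$. Choose $r_p$ points whose evaluation functionals on this space are linearly independent, and give them label 1. Then (5) forces $\xi=0$. Scaling the points preserves independence, and after scaling by a small enough factor, $Z$ obeys $\pi$. This gives the bound $r_p=\Omega_p(d^{p-1})$. It proves the theorem if $d<p$, so assume $d\ge p$.

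Let $q$ be a power of 2 with $d/(2p)<q\le d/p$. Choose $p$ disjoint groups of $q$ coordinates. In each group $t<p$, let $b^t_1,\dots,b^t_q$ be an orthonormal Hadamard basis, with entries $\pm q^{-1/2}$. In the last group, let $b^p_1,\dots,b^p_q$ be the standard basis. Put
$$\beta^p=2\mu q^{-(p-1)/2},\qquad B=2p^{p/2}(2p)^{(p-1)/2},\qquad L=\min\Big\{q^{p-1},\Big\lfloor\frac{\kappa_\eta(\pi)}{Bq}\Big\rfloor\Big\}.$$
If $L=0$, then $\kappa_\eta(\pi)=O_p(d)$ and the first dataset suffices. Otherwise, choose $L$ distinct tuples $j\in[q]^{p-1}$. For each of them and each $a\in[q]$, take the point
$$x_{j,a}=\beta\big(b^1_{j_1}+\dots+b^{p-1}_{j_{p-1}}+b^p_a\big)$$
with label 1. There are $Lq$ points, and $\|x_{j,a}^{\otimes p}\|=p^{p/2}\beta^p\le B\eta$. So $Z$ obeys $\pi$ by Lemma 3.

Let $c$ be weakly $\varepsilon$-regular, and fix one of the chosen tuples $j$. With the convention $\operatorname{sign}(0)=1$, consider
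$$w=\sqrt q\sum_{t<p}b^t_{j_t}+\sum_a\operatorname{sign}(\xi_{j,a})\,b^p_a.$$
It has $pq$ entries equal to $\pm1$ and all others zero, so $\|w\|_p^p=pq$. In the formula of Lemma 4, the terms of all other tuples vanish by orthogonality. The inequality $R_c(w)\ge(1-\varepsilon)\|w\|_p^p$ therefore reads
$$p!\,\beta^pq^{(p-1)/2}\sum_a|\xi_{j,a}|\le\mu pq.$$
Hence $\sum_a|\xi_{j,a}|\le q/2$. A discarded point has $|\xi_{j,a}|=1$, so at least $q/2$ points are kept for each tuple. The size is at least $Lq/2=\Omega_p(\min\{d^p,\kappa_\eta(\pi)\})$. The harder of the two datasets proves the theorem. $\square$

Since $\kappa_\eta(Z)\le\min\{d^p,\kappa_\eta(\pi)\}$ whenever $Z$ obeys $\pi$, Theorems 11 and 12 match for every profile.

**Corollary 13.** *If $\|Xw\|_p^p\le\rho\lambda\|w\|_p^p$ for all $w$, then there is an $\varepsilon$-regular coreset of size $O_p(d^{p-1}+\rho\,d^{(p+1)/2}/\varepsilon)$.*

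*Proof.* For $w$ uniform in $\{\pm1\}^d$, Jensen's inequality gives $\sum_i\|x_i\|^p\le\mathbb E\|Xw\|_p^p\le\rho\lambda d$. Take $V=\{0\}$ in the definition of $\kappa_\eta(Z)$. $\square$

For $p\ge4$ and constant $\varepsilon$, the full saving of a factor $d$ is thus available even when the data term exceeds the regularizer by a factor $d^{(p-3)/2}$.

## 4 Conclusion

Regularization does shrink accurate coresets, but the statistical dimension of the kernelized data does not measure the saving. For every even $p$, the right measure is its unsquared analogue $\kappa$. A homogeneous regularizer adds an unavoidable term of order $d^{p-1}$. For ridge regression, the answer in terms of the spectrum is $\Theta(d+N_\lambda)$.

These bounds are optimal in the worst case over datasets with a given profile or spectrum, and an individual dataset may admit a smaller coreset. We do not know whether Theorem 11 can be derandomized efficiently for $p\ge4$. The latent variable results of [1] are not addressed here.

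## A Missing Proofs

### A.1 Proof of Lemma 7

Add the pair $(H,\gamma)=(I,1)$ to the list. Then include every pair twice, once with each sign $\varsigma_\ell=\pm1$. Define
$$E_\ell=\varsigma_\ell H_\ell FH_\ell,\qquad W=\sum_\ell\gamma_\ell\operatorname{tr}H_\ell^2,\qquad\Phi(c,u)=\sum_\ell\gamma_\ell\operatorname{tr}\big(H_\ell^2(uI-E_\ell)^{-1}\big).$$
Start from $c=\mathbf 1$ and $u=1/2$. We maintain
$$c\ge0,\qquad A\xi=0,\qquad u\le1,\qquad E_\ell\prec uI\ \text{ for all }\ell,\qquad\Phi(c,u)\le2W.$$
Put $m_*=\lceil2^{13}W\rceil+16(r+1)$. While the size $m$ exceeds $m_*$, we delete at least one point and raise $u$ by $\delta=2^{12}W/m^2$. The values of $m$ are distinct, so the total rise is at most $2^{12}W/m_*\le1/2$. Thus $u\le1$ throughout. At termination, the invariant gives the lemma. It remains to describe one step.

*Raising the barrier.* Put
$$B_\ell=((u+\delta)I-E_\ell)^{-1},\qquad\Psi=\sum_\ell\gamma_\ell\operatorname{tr}(H_\ell^2B_\ell^2).$$
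Since $(uI-E_\ell)^{-1}\succeq B_\ell+\delta B_\ell^2$,
$$\Phi(c,u+\delta)\le\Phi(c,u)-\delta\Psi.\tag{8}$$

*Light points.* Let $v_{i\ell}=\sqrt{c_i}H_\ell g_i$. The invariant for $H=I$ gives $\sum_ic_ig_ig_i^T\preceq2I$, so $\sum_iv_{i\ell}v_{i\ell}^T\preceq2H_\ell^2\preceq2\gamma_\ell I$. Define
$$a_i=\sum_\ell\|H_\ell B_\ell v_{i\ell}\|^2,\qquad b_i=\sum_\ell\gamma_\ell v_{i\ell}^TB_\ell v_{i\ell}.$$
Then $\sum_ia_i\le2\Psi$ and $\sum_ib_i\le2\Phi(c,u+\delta)\le4W$. By Markov's inequality, the set $J$ of support indices with $a_i\le8\Psi/m$ and $b_i\le16W/m$ has at least $m/2$ elements.

For $z\in\mathbb R^J$, the update $c_i'=c_i(1+z_i)$ changes $E_\ell$ by $\Delta_\ell=\varsigma_\ell\sum_iz_iv_{i\ell}v_{i\ell}^T$. Consider the positive semidefinite quadratic forms
$$Q_1(z)=\sum_\ell\gamma_\ell\|B_\ell^{1/2}\Delta_\ell B_\ell H_\ell\|_F^2,\qquad Q_2(z)=\sum_\ell\|B_\ell^{1/2}\Delta_\ell B_\ell^{1/2}\|_F^2.$$
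For $i\in J$, using $\gamma_\ell\ge1$ in the second bound,
$$Q_1(e_i)\le a_ib_i\le q_1:=2^7W\Psi/m^2,\qquad Q_2(e_i)\le b_i^2\le q_2:=2^8W^2/m^2.$$

*Choosing a deletion.* Let $P$ be the orthogonal projector onto the subspace of $\mathbb R^J$ defined by
$$A(c'-c)=0,\qquad\sum_\ell\gamma_\ell\operatorname{tr}(H_\ell^2B_\ell\Delta_\ell B_\ell)=0.\tag{9}$$
We have $\sum_i(1-P_{ii})\le r+1\le|J|/8$. So at most $|J|/4$ indices have $P_{ii}<1/2$. For $t=1,2$, we also have $\sum_iQ_t(Pe_i)\le\sum_iQ_t(e_i)\le|J|q_t$. So at most $|J|/4$ indices have $Q_t(Pe_i)>4q_t$.

Choose $i$ outside these three exceptional sets, and put $z=-Pe_i/P_{ii}$. Then $z_i=-1$ and $\sum_{j\ne i}z_j^2=1/P_{ii}-1\le1$. Thus $c'\ge0$, and point $i$ is deleted. Moreover,
$$Q_1(z)\le16q_1=\delta\Psi/2,\qquad Q_2(z)\le16q_2\le1/4.$$

*Restoring the invariant.* The bound on $Q_2$ gives $\|B_\ell^{1/2}\Delta_\ell B_\ell^{1/2}\|\le1/2$. Hence $E_\ell+\Delta_\ell\prec(u+\delta)I$. Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$,
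$$(B_\ell^{-1}-\Delta_\ell)^{-1}\preceq B_\ell+B_\ell\Delta_\ell B_\ell+2B_\ell\Delta_\ell B_\ell\Delta_\ell B_\ell.$$
Take traces against $\gamma_\ell H_\ell^2$ and sum over $\ell$. The linear term vanishes by (9), so (8) gives
$$\Phi(c',u+\delta)\le\Phi(c,u+\delta)+2Q_1(z)\le\Phi(c,u).$$

*Time.* In each step $m\ge d$ and $m\ge r$. The matrices of $Q_1$ and $Q_2$ are formed from the numbers $v_{i\ell}^TB_\ell v_{j\ell}$ and $v_{i\ell}^TB_\ell H_\ell^2B_\ell v_{j\ell}$ in $O(Lm^2d)$ operations. Computing $P$ and choosing $i$ costs $O(m^3)$. There are at most $n$ steps. $\square$
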